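# Data Source Selection with Noisy Labels: Sharp Thresholds for Submodularity and Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy data source selection has a constant approximation ratio when accuracy is a monotone submodular function of the selected sources. We ask how much heterogeneity any learning algorithm can tolerate while keeping this property. We study binary classification where all sources sample one distribution and each flips labels at its own rate. The quality of a source is one minus twice this rate. For learners that pool the selected records, there are two sharp thresholds. If qualities are known within a factor smaller than 4/3, a randomized universally consistent learner has monotone submodular expected accuracy under every distribution. If the factor exceeds 4/3, every such submodular learner learns nothing. For monotonicity alone the threshold is 2, and below it greedy selection keeps a constant ratio. On countable domains both thresholds are attained. The threshold 4/3 also constrains learners that do not pool: for a finite domain and $n$ sources of a fixed size, crossing it worsens the best worst-case excess error from $O(n^{-1/2})$ to $\Omega(n^{-1/3})$.

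**Keywords:** Federated learning · Data source selection · Submodularity · Label noise · Monotone learning

## 1 Introduction

A server in federated learning can usually afford only some of the available data sources. Zhang et al. [14] proposed to choose them greedily, which gives a $1-1/e$ approximation for a monotone submodular objective [10]. Their submodularity analysis concerns the generalization gap of an averaged model, for equal-sized Gaussian sources whose variances differ by a factor of at most 3/2. Their experiments concern classification accuracy with corrupted labels. This leaves a basic question. Can the accuracy of a classifier be submodular over sources of unequal quality, without assumptions on the underlying distribution, if we are free to design the learner?

Earlier work approaches this question from two sides. One line studies the value of data. Crammer, Kearns and Wortman [4] use error bounds to decide which sources of variable quality to include. Bilmes, Bhatt and Das [1] prove submodularity for scaling-law formulas and other proxies for accuracy. Cai et al. [3] obtain selection guarantees by assuming that the utility is weakly submodular. The other line studies exact learning curves for identically distributed data. Pestov [12] answered a question of Devroye, Györfi and Lugosi [6] by constructing a universally consistent rule with monotone error. Bousquet et al. [2] showed that every classification rule can be made monotone. These two results address neither diminishing returns nor unequal sources. Standard learners often violate monotonicity or diminishing returns even on homogeneous data [13].

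In this paper, we locate the exact limits for label noise. When nothing is known about individual sources except that their flip rates lie in $[0,\rho]$, the thresholds are $\rho=1/8$ for submodularity and $\rho=1/4$ for monotonicity. Our contributions are as follows.

- We prove that a learner that pools its records learns nothing if it is submodular under every distribution with quality uncertainty above 4/3. The same holds for monotonicity above 2. For learners that do not pool, submodularity above 4/3 forces a polynomially slower rate. These results hold for every fixed source size (Theorem 1).
- We construct randomized universally consistent learners below both thresholds, for arbitrary source sizes on any standard Borel domain. Greedy selection has ratio $1-1/e$ below 4/3, and a ratio depending only on the uncertainty below 2. On countable domains, submodularity and monotonicity hold at the thresholds themselves (Theorem 2).
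- We show that covariate shift has no such tolerance. On an atomless marginal, monotonicity under an arbitrarily small unknown shift already prevents learning (Theorem 3).

The constants can be guessed from majority voting, where it is classical that weak additional voters can hurt [7]. For a weak signal, the advantage of $n$ voters of qualities $\theta_i$ is proportional to $\sum_i\theta_i/\sqrt n$. Add voters of quality $\theta$ to $n$ voters of quality 1. The first difference is about $(\theta-\frac12)n^{-1/2}$, and the second is about $(\frac34-\theta)n^{-3/2}$. We show that no pooling learner avoids these two sign changes, and that nothing else stands in the way below them.

## 2 Problem Statement

### 2.1 Data Source Selection with Noisy Labels

Let $\mathcal X$ be a nonempty standard Borel space. Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, with marginal $\mu$ and regression function $\eta(x)=\mathbb E[Y\mid X=x]$.

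**Definition 1.** *Let $\lambda\in(0,1]$. A $\lambda$-federation for $\mathcal D$ is a finite list $\mathcal F=(P_1,\dots,P_K)$ of independent sources. Source $P_i$ holds $n_i$ independent records from $\mathcal D$, each with its label flipped independently with probability $(1-\theta_i)/2$. Its quality $\theta_i$ is hidden. Its declared quality $w_i\in(0,1]$ is public and satisfies $\lambda w_i\le\theta_i\le w_i$.*

Thus qualities are known within a factor $1/\lambda$, although they may differ greatly between sources. Taking all $w_i=1$ gives unknown flip rates in $[0,(1-\lambda)/2]$.

A *learner* maps a list of sources, given by their records and declared qualities, and a test point to a random label. All maps are measurable. A learner is *pooling* if the law of its output depends on the sources only through the multiset of triples $(x,y,w)$. Examples are weighted empirical risk minimization with order-independent tie-breaking, and any procedure that accesses the data through sums over records. A pooling learner does not use which records came from the same source.

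For $F\subseteq\mathcal F$, let $\operatorname{err}(F)$ be the expected error on $\mathcal D$ after training on $F$. We call $1-2\operatorname{err}(F)$ the *score*. As in [14], the selection problem with budget $\kappa$ is

$$\max_{|F|\le\kappa}g(F),\qquad g(F)=\operatorname{err}(\emptyset)-\operatorname{err}(F),$$

here with test error as the objective. Testing on the noisy mixture of all sources would only multiply $g$ by a positive constant.

Write $\Delta_ig(F)=g(F\cup\{P_i\})-g(F)$. The function $g$ is *monotone* if all these differences are nonnegative. It is *$\gamma$-submodular* if $\Delta_ig(F)\ge\gamma\Delta_ig(F')$ whenever $F\subseteq F'$ and $P_i\notin F'$. It is *submodular* if this holds with $\gamma=1$.

The *effective size* of $F$ is $v(F)=\sum_{P_i\in F}n_iw_i^2$. The *excess error* is $\operatorname{err}(F)$ minus the Bayes error of $\mathcal D$. A learner is *universally consistent* if, for every $\mathcal D$, its excess error tends to zero as $v(F)\to\infty$, uniformly over $\lambda$-federations.

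### 2.2 Submodularity Analysis of Data Source Selection

We first give the impossibility result. Its hypotheses range over all distributions $\mathcal D$ and all numbers of sources.

**Theorem 1.** *Fix $s\ge1$, and consider the $\lambda$-federations with all $n_i=s$ and all $w_i=1$.*

*(a) If $\lambda<1/2$ and a pooling learner makes $g$ monotone on all of them, then $g\equiv0$ on all of them.*

*(b) If $\lambda<3/4$ and a pooling learner makes $g$ submodular on all of them, then $g\equiv0$ on all of them.*

*(c) Suppose $\lambda<3/4$ and an arbitrary learner makes $g$ submodular on all of them. For every $n\ge1$ there is a distribution $\mathcal D$, with $\mu$ a point mass, on which $n$ sources of quality 1 leave excess error at least $c_sn^{-1/3}$. Here $c_s>0$ depends only on $s$.*

*Proof.* Averaging over the orderings of a federation preserves monotonicity and submodularity. It changes nothing for pooling learners or for identically distributed sources. We may therefore assume that $g(F)$ depends only on $\mathcal D$ and the multiset of qualities in $F$. Submodularity then implies monotonicity: if a source had negative marginal value, adding many independent copies of it would make $g$ unbounded.

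**Weak-signal expansion.** Fix $\mathcal D$. Draw $ns$ records from it and multiply their labels by fixed signs $\xi\in\{\pm1\}^{ns}$. The expected score is a function $u_n(\xi)\in[-1,1]$. The score $A_n(\theta)$ of $n$ sources with qualities $\theta=(\theta_1,\dots,\theta_n)$ is the multilinear extension of $u_n$, evaluated with each $\theta_i$ repeated $s$ times.

For a pooling learner, $u_n$ is symmetric. Hence

$$A_n(\theta)=\sum_{k=0}^{ns}b_{n,k}\,U_k(\theta),\qquad |b_{n,k}|\le\binom{ns}{k}^{1/2}. \tag{1}$$

Here $U_k$ is the average, over $k$-subsets of the records, of the product of their qualities. The bound follows from Parseval's identity on the cube [11], since each Fourier coefficient of degree $k$ equals $b_{n,k}/\binom{ns}{k}$. Put $b_{n,k}=0$ for $k>ns$.

For $\varepsilon\in[-1,1]$, obtain $\mathcal D_\varepsilon$ from $\mathcal D$ by multiplying the label by an independent sign of mean $\varepsilon$. Under $\mathcal D_\varepsilon$ the score is $\varepsilon A_n(\varepsilon\theta)$. Monotonicity gives $\varepsilon(A_n(\varepsilon\theta)-A_0)\ge0$ for both signs of $\varepsilon$. Thus $b_{n,0}=A_0$ for all $n$.

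To prove (a) and (b), it suffices to show that all other coefficients vanish. Suppose not, and let $k\ge1$ be minimal such that $b_n:=b_{n,k}$ is nonzero for some $n$. Divide $2g$ by $\varepsilon^{k+1}$ and let $\varepsilon\downarrow0$. The limit

$$F\longmapsto b_{|F|}\,U_k(\theta_F) \tag{2}$$

is monotone for all qualities in $[\lambda,1]$. In case (b) it is also submodular. Taking all qualities equal to 1 shows that $b_n$ is nondecreasing from $b_0=0$, so it is eventually positive.

Put $t=1-\lambda$. Suppose $j\in\{1,2\}$ of $m$ sources have quality $\lambda$ and the rest have quality 1. Then

$$U_k=\sum_{l=0}^k(-t)^l\binom kl\frac{\binom{js}{l}}{\binom{ms}{l}}
=1-\frac{ktj}{m}+\binom k2t^2\,\frac{js(js-1)}{(ms)^2}+O(m^{-3}). \tag{3}$$

For $k=1$ the first two terms are exact. Constants in this proof may depend on everything except the number of sources.

**Part (a).** Add one source of quality $\lambda$ to $n$ sources of quality 1. Monotonicity of (2) gives

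$$b_{n+1}\Big(1-\frac{kt}{n+1}+O(n^{-2})\Big)\ge b_n.$$

Hence $b_n=\Omega(n^{kt})$. Since $t>1/2$, this contradicts the bound $b_n=O(n^{k/2})$ in (1).

**Part (b).** Now $b_n$ is also concave. So $a_n=b_n/n$ is nonincreasing and $b_{n+1}/b_n\to1$. Let $d_n=a_n-a_{n+1}\ge0$. Add two sources of quality $\lambda$ to $n$ sources of quality 1. By (3), the second difference of (2) is

$$nd_n-(n+2-2kt)\,d_{n+1}+\binom k2t^2\,\frac{b_n}{n^2}\,(2+o(1)).$$

This is at most zero. For all large $n$ we get $(n+2-2kt)d_{n+1}\ge nd_n$, with strict inequality if $k\ge2$.

There are arbitrarily large $n$ with $d_n>0$. For $k\ge2$ this follows from strictness. For $k=1$ it holds because $a_n>0$ and $a_n\to0$ by (1). Iterating the inequality gives $d_n=\Omega(n^{2kt-2})$. Therefore

$$b_n\ge n\sum_{m=n}^{2n}d_m=\Omega(n^{2kt}).$$

Since $t>1/4$, this again contradicts (1).

**Part (c).** Without pooling, $A_n$ is still symmetric in the sources, and its constant term is still $A_0$. Its linear part is $b_{n,1}U_1$, with $|b_{n,1}|\le\sqrt{ns}$ by Parseval and Cauchy–Schwarz. The argument for $k=1$ therefore gives $b_{n,1}=0$ for all $n$.

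The polynomial $\varepsilon(A_1(\varepsilon)-A_0)$ is nonnegative on $[-1,1]$ and has no terms of degree at most two. Its cubic term must then vanish as well. The Fourier coefficients of $u_1$ have absolute sum at most $C_s=2^{s/2}$, so the polynomial is at most $C_s\varepsilon^4$. By submodularity, $n$ sources of quality 1 improve the score under $\mathcal D_\varepsilon$ by at most $C_sn\varepsilon^4$.

Take $\mathcal D$ concentrated on one pair $(x,1)$. The Bayes score of $\mathcal D_\varepsilon$ is $|\varepsilon|$. Choose $|\varepsilon|=(2C_sn)^{-1/3}$, with a sign such that $\varepsilon A_0\le0$. The score is then at most $|\varepsilon|/2$, so the excess error is at least $|\varepsilon|/4$. ∎

## 3 Learning and Selection Algorithms

We now match both thresholds. From here on, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 2.** *In each case below there is a universally consistent pooling learner with the stated property, for every $\mathcal D$ and every $\lambda$-federation.*

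*(a) If $\lambda>3/4$, then $g$ is monotone and submodular.*

*(b) If $\lambda>1/2$, then $g$ is monotone and $c(\lambda-\frac12)$-submodular.*

*(c) If $\mathcal X$ is countable and $\lambda\ge1/2$, then $g$ is monotone. It is also submodular if $\lambda\ge3/4$. For finite $\mathcal X$, the excess error is at most $C\sqrt{|\mathcal X|/v(F)}$.*

We first design a vote for a single label, and then use it in the cells of a histogram. Histograms were also used in [12]. The idea of degrading a predictor on purpose, so that relaxing the degradation pays for error terms, appears in [2].

### 3.1 A Soft Vote

The input is a set $R$ of signs with weights $w_i\in(0,1]$. In this subsection and the next, indices refer to individual records. Let $N_0\ge16$ be a large absolute constant.

- **Attenuation.** Multiply each input by an independent sign of mean $N_0^{-1/2}$. Call the results $Y_i$, and put $S=\sum_{i\in R}w_iY_i$.
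- **Scaling.** Put $v=\sum_{i\in R}w_i^2$, $N=N_0+v$, and $a=a(N)=\frac12(N^{-1/2}-N^{-3/4})$.
- **Randomized decision.** Output $\operatorname{sign}(aS+\sqrt{1-a^2v}\,Z+\Gamma)$, where $Z$ is standard normal and $\Gamma$ is standard Cauchy, drawn independently.

Suppose the inputs are independent with means $q\theta_i$, where $q\in[-1,1]$, $\theta_i=r_iw_i$ and $r_i\in[\lambda,1]$. Define

$$V_q(R)=q\,\mathbb E[\text{output}],\qquad \omega_q(N)=\frac{q^2\sqrt N}{1+q^2N}.$$

**Lemma 1.** *One can choose $N_0$ so that, for all $\lambda\ge1/2$ and all distinct $i,k\notin R$,*

$$c\big(\lambda-\tfrac12\big)\frac{\omega_q(N)}{N}\le\frac{\Delta_iV_q(R)}{w_i^2}\le C\,\frac{\omega_q(N)}{N}, \tag{4}$$

$$\frac{\Delta_i\Delta_kV_q(R)}{w_i^2w_k^2}\le-c\big(\lambda-\tfrac34\big)\frac{\omega_q(N)}{N^2}\qquad\text{if }\lambda\ge\tfrac34, \tag{5}$$

$$0\le V_q(R)\le Cq^2\sqrt N,\qquad 0\le|q|-V_q(R)\le C/\sqrt N. \tag{6}$$

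*Proof.* We compare the differences with those of a Gaussian model. The comparison must have small relative error, uniformly in $q$. Until $N_0$ is fixed in Step 4, no constant depends on it.

By symmetry assume $q\ge0$. Write $\langle x\rangle=\sqrt{1+x^2}$ and

$$p=\frac q{\sqrt{N_0}},\qquad \Theta=\sum_{i\in R}r_iw_i^2,\qquad \tau=\frac{p\Theta}{\sqrt N},\qquad \chi=\frac{p\sqrt N}{\langle\tau\rangle^2}.$$

Then $\mathbb ES=p\Theta$ and $v/2\le\Theta\le v$. Considering $v\le N_0$ and $v>N_0$ separately gives

$$\tau\le p\sqrt N\le4\langle\tau\rangle. \tag{7}$$

We repeatedly use the inequality

$$\langle x+y\rangle^{-b}\le2^b\langle x\rangle^{-b}\langle y\rangle^b\qquad(b\ge0). \tag{8}$$

**Step 1: derivative bounds.** Let $\Psi(u,x)=\frac2\pi\mathbb E\arctan(x+\sqrt uZ)$. Given $S=z$, the mean output is

$$\psi(N,z)=\Psi(u(N),a(N)z),\qquad u(N)=1-a(N)^2(N-N_0).$$

Say that a function $f(N,z)$ on $[N_0,\infty)\times\mathbb R$ belongs to $\mathcal S(\alpha,b)$ if

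$$|\partial_N^j\partial_z^lf|\le C_{j,l}\,N^{-\alpha-j-l/2}\langle z/\sqrt N\rangle^{-b-l}\qquad(j,l\ge0),$$

with constants independent of $N_0$, the weights and the qualities.

We have $a\sqrt N\in[\frac14,\frac12]$, $u\in[\frac34,1]$, $a^{(j)}=O(N^{-1/2-j})$ and $u^{(j)}=O(N^{-j})$. Moreover $\partial_u\Psi=\frac12\partial_x^2\Psi$, and (8) gives $\partial_x^l\Psi=O(\langle x\rangle^{-1-l})$ for $l\ge1$. In the variables $(u,x)$, the derivative $\partial_z$ acts as $a\partial_x$ and $\partial_N$ acts as $u'\partial_u+(a'/a)x\partial_x$. Hence $\psi$ satisfies all the bounds of $\mathcal S(0,1)$ with $j+l\ge1$. It is odd in $z$.

**Step 2: adding records.** Define

$$D_if(N,z)=w_i^{-2}\big[\mathbb Ef(N+w_i^2,z+w_iY_i)-f(N,z)\big].$$

Then $\Delta_iV_q=qw_i^2\,\mathbb ED_i\psi(N,S)$ and $\Delta_i\Delta_kV_q=qw_i^2w_k^2\,\mathbb ED_iD_k\psi(N,S)$.

Write $f_\pm=f(N+w_i^2,z\pm w_i)$. Since $\mathbb EY_i=pr_iw_i$, we have $D_i=E_i+pr_iB_i$, where

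$$E_if=\frac{f_++f_--2f}{2w_i^2},\qquad B_if=\frac{f_+-f_-}{2w_i}.$$

Let $H=\partial_N+\frac12\partial_z^2$ and $L_i=H+pr_i\partial_z$. By Taylor's formula, $(E_i-H)f$ is a bounded combination of averages of $\partial_N^2f$, $\partial_N\partial_z^2f$ and $\partial_z^4f$, over shifts of size at most one. Likewise $(B_i-\partial_z)f$ involves only $\partial_N\partial_zf$ and $\partial_z^3f$. Such shifts preserve the classes $\mathcal S$. For $f\in\mathcal S(\alpha,b)$ this gives

$$Hf\in\mathcal S(\alpha+1,b),\qquad (E_i-H)f\in\mathcal S(\alpha+2,b),$$

$$\partial_zf\in\mathcal S(\alpha+\tfrac12,b+1),\qquad (B_i-\partial_z)f\in\mathcal S(\alpha+\tfrac32,b+1).$$

These statements use only derivatives of positive order, so they apply to $\psi$ with $(\alpha,b)=(0,1)$. Both $H$ and $E_i$ preserve oddness in $z$.

Say that $f$ has *order $\alpha$* if $f=f_0+pf_1+p^2f_2$, where the $f_l$ do not depend on $p$ and

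$$f_0\in\mathcal S(\alpha,1)\text{ is odd in }z,\qquad f_1\in\mathcal S(\alpha-\tfrac12,2),\qquad f_2\in\mathcal S(\alpha-1,3).$$

Then $L_i\psi$ has order 1 and $(D_i-L_i)\psi$ has order 2. Similarly $L_iL_k\psi$ has order 2, and

$$(D_iD_k-L_iL_k)\psi=(D_i-L_i)D_k\psi+L_i(D_k-L_k)\psi$$

has order 3.

**Step 3: Gaussian comparison.** Put $Tf(N,M)=\mathbb Ef(N,M+\sqrt{N-N_0}\,Z)$. We claim that, if $f$ has order $\alpha$, then at $M=p\Theta$,

$$|Tf|\le C\chi N^{-\alpha},\qquad |\mathbb Ef(N,S)-Tf|\le C\chi N^{-\alpha-1/2}. \tag{9}$$

First take any $f\in\mathcal S(\alpha,b)$. We show that

$$|Tf|\le CN^{-\alpha}\langle\tau\rangle^{-b},\qquad |\mathbb Ef(N,S)-Tf|\le CN^{-\alpha-1/2}\langle\tau\rangle^{-b}. \tag{10}$$

The first bound follows from (8). For the second, use Lindeberg's method [8] and replace each $w_iY_i$ in turn by $pr_iw_i^2+w_iZ_i$, with independent standard normal $Z_i$. The first moments agree, the second moments differ by at most $p^2w_i^4$, and the $l$-th absolute moments are $O(w_i^l)$. Every hybrid sum with one term omitted has mean within one of $p\Theta$. Its centered version divided by $\sqrt N$ has bounded moments of every order. Taylor's formula and (8) bound the cost of one replacement by

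$$CN^{-\alpha}\langle\tau\rangle^{-b}\big(p^2w_i^4N^{-1}\langle\tau\rangle^{-2}+w_i^3N^{-3/2}\big).$$

Summing, with (7) and $\sum_iw_i^2\le N$, proves (10).

By (7), the bounds (10) imply (9) for the terms $pf_1$ and $p^2f_2$. They also imply it for $f_0$ when $\tau\ge1$.

It remains to treat $f_0$ when $\tau<1$. By oddness, $\mathbb Ef_0(N,S)$ and $Tf_0(N,p\Theta)$ both vanish at $p=0$. The derivative of the latter in $p$ is $\Theta\,T\partial_zf_0=O(\Theta N^{-\alpha-1/2})$. With $S_i=S-w_iY_i$, the derivative of the former is

$$\sum_{i\in R}\frac{\theta_i}2\,\mathbb E\big[f_0(N,S_i+w_i)-f_0(N,S_i-w_i)\big]
=\Theta\big(\mathbb E\,\partial_zf_0(N,S)+O(N^{-\alpha-1})\big).$$

By (10), this equals $\Theta(T\partial_zf_0+O(N^{-\alpha-1}))$. Integrating from $0$ to $p$ gives (9) with $\tau$ in place of $\chi$. Since $\tau\le2\chi$ here, the claim follows.

**Step 4: the signs.** Let $\Phi=\Psi(1,\cdot)$. Then $T\psi(N,M)=\Phi(a(N)M)$. The function $\Phi'$ is twice the density of $Z+\Gamma$. As a convolution of symmetric unimodal densities, this density is symmetric and unimodal. Hence $\Phi''\le0$ on $[0,\infty)$. Also $c\langle x\rangle^{-2}\le\Phi'(x)\le C\langle x\rangle^{-2}$.

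The heat equation gives $TL_i=(\partial_N+pr_i\partial_M)T$. Evaluate $\Phi'$ and $\Phi''$ at $ap\Theta$. Steps 2 and 3 yield

$$\mathbb ED_i\psi=p\Phi'\cdot(r_ia+\Theta a')+O(\chi N^{-3/2}),$$

$$\mathbb ED_iD_k\psi=p^2\Phi''\cdot(r_ia+\Theta a')(r_ka+\Theta a')+p\Phi'\cdot\big((r_i+r_k)a'+\Theta a''\big)+O(\chi N^{-5/2}).$$

For $N\ge16$ we have $a'\le-cN^{-3/2}$ and $a''>0$. Since $\Theta\le N$,

$$r_ia+\Theta a'\ge\lambda a+Na'=\big(\lambda-\tfrac12\big)a+\tfrac18N^{-3/4},$$

$$(r_i+r_k)a'+\Theta a''\le2\lambda a'+Na''=2\big(\lambda-\tfrac34\big)a'-\tfrac3{32}N^{-7/4}.$$

In particular, the term containing $\Phi''$ is nonpositive. The factor $p\Phi'$ is within absolute constants of $\chi/\sqrt N$. Thus $\mathbb ED_i\psi\le C\chi/N$, and

$$\mathbb ED_i\psi\ge\frac\chi N\Big[c\big(\lambda-\tfrac12+N^{-1/4}\big)-CN^{-1/2}\Big].$$

For $\lambda\ge3/4$ we also get

$$\mathbb ED_iD_k\psi\le-\frac\chi{N^2}\Big[c\big(\lambda-\tfrac34+N^{-1/4}\big)-CN^{-1/2}\Big].$$

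Fix $N_0$ so large that the terms $N^{-1/4}$ absorb the errors. With $N_0$ fixed, (7) shows that $q\chi$ is within constant factors of $\omega_q(N)$. This proves (4) and (5).

Finally, $V_q\ge0$ follows from (4) and $V_q(\emptyset)=0$. The mean output vanishes at $p=0$, and its derivative in $p$ is at most $\Theta\sup_z|\partial_z\psi|\le C\sqrt N$. So $V_q\le Cq^2\sqrt N$. By Chebyshev's inequality and the Cauchy tail, the output is $-1$ with probability at most $C/\langle\tau\rangle$. Together with (7), this proves (6). ∎

### 3.2 Universally Consistent Learners

*Proof of Theorem 2(c).* At a test point $x$, apply the soft vote to the labels of the records with $X_i=x$. Condition on the features of all records in the federation. The score of a record set $R$ is then

$$\sum_x\mu(x)\,V_{\eta(x)}\big(R\cap\{i:X_i=x\}\big).$$

By Lemma 1 this is monotone, and it is submodular when $\lambda\ge3/4$. Both properties survive taking expectations. They pass from records to sources by adding the records of a source one at a time.

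The sum of $w_i^2$ over the selected records at $x$ has mean $\mu(x)v$ and variance at most $\mu(x)v$. By (6) and Chebyshev's inequality, the excess error is at most

$$C\sum_x\mu(x)\min\{1,(\mu(x)v)^{-1/2}\}.$$

This tends to zero by dominated convergence. For finite $\mathcal X$ it is at most $C\sqrt{|\mathcal X|/v}$. ∎

*Proof of Theorem 2(a) and (b).* Identify $\mathcal X$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $\Pi_j$ be the partition by the first $j$ bits. For a small absolute constant $c_0\le1/2$, put $\beta=c_0(\lambda-\frac34)$ in case (a) and $\beta=c_0(\lambda-\frac12)$ in case (b). Thus $\beta\le1/4$. The learner has two steps.

- **Random depth.** With $N=N_0+v(F)$, draw an integer $J\ge0$ such that
$$\Pr(J\ge j)=W_j(N):=\frac{N^\beta}{N^\beta+2^j-1}.$$
- **Cell vote.** Find the cell of $\Pi_J$ containing the test point. Replace the label of every selected record outside that cell by an independent fair sign. Apply the soft vote to all the resulting labels.

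For a cell $B$, the inputs have means $\theta_iq_B$, where $q_B=\int_B\eta\,d\mu$. Put

$$G_j(R)=\sum_{B\in\Pi_j}V_{q_B}(R),\qquad \Omega_j(N)=\sum_{B\in\Pi_j}\omega_{q_B}(N),\qquad \pi_j=W_j-W_{j+1}.$$

Both $G_j$ and $\Omega_j$ lie in $[0,1]$, so all series below converge absolutely. The score is

$$G=\sum_{j\ge0}\pi_jG_j=G_0+\sum_{j\ge1}W_j\,(G_j-G_{j-1}).$$

**The cost of splitting a cell.** Let $q=q_1+q_2$ with $|q_1|\ge|q_2|$. If $|q_1|\sqrt N\le1$, then (6) gives $V_q\le Cq_1^2\sqrt N$. Otherwise it gives $V_q-V_{q_1}-V_{q_2}\le C/\sqrt N$. In both cases $V_q-V_{q_1}-V_{q_2}\le C\omega_{q_1}(N)$. Summing over cells,

$$G_j-G_{j-1}\ge-C\,\Omega_j. \tag{11}$$

**The depth weights.** Direct differentiation gives $NW_j'=\beta W_j(1-W_j)$ and $N\pi_j'=\beta(1-W_j-W_{j+1})\pi_j$. For $j\ge1$, the ratio $W_j(1-W_j)/\pi_j$ lies in $[\frac12,2]$. Consequently

$$|N\pi_j'|\le\beta\pi_j,\qquad \tfrac12\beta\pi_j\le NW_j'\le2\beta\pi_j,\qquad -4\beta\pi_j\le N^2W_j''\le0, \tag{12}$$

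where the last two statements are for $j\ge1$. In particular, $\pi_j$ changes by at most a constant factor on $[N,N+2]$.

**Monotonicity.** Let $h=w_i^2$. Then

$$\Delta_iG=\sum_{j\ge0}\pi_j(N+h)\,\Delta_iG_j+\sum_{j\ge1}\big(W_j(N+h)-W_j(N)\big)(G_j-G_{j-1}).$$

By (4), the first sum is at least $c(\lambda-\frac12)hN^{-1}\sum_j\pi_j\Omega_j$. By (11) and (12), the negative terms of the second sum have total size at most $C\beta hN^{-1}\sum_j\pi_j\Omega_j$. Define

$$Q(R)=\sum_{j\ge0}\pi_j\Omega_j+\sum_{j\ge1}\pi_j\,(G_j-G_{j-1})_+.$$

For sufficiently small $c_0$, we obtain

$$c\beta\,hQ(R)/N\le\Delta_iG(R)\le C\,hQ(R)/N. \tag{13}$$

Thus $G$ is monotone.

**Submodularity in case (a).** Let $h'=w_k^2$ and $N^+=N+h+h'$. The product rule for differences gives

$$\begin{aligned}\Delta_i\Delta_kG={}&\sum_j\pi_j(N^+)\,\Delta_i\Delta_kG_j\\
&+\sum_j\big[\pi_j(N^+)-\pi_j(N+h)\big]\Delta_iG_j+\sum_j\big[\pi_j(N^+)-\pi_j(N+h')\big]\Delta_kG_j\\
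&+\sum_{j\ge1}\big[W_j(N^+)-W_j(N+h)-W_j(N+h')+W_j(N)\big](G_j-G_{j-1}).\end{aligned}$$

Put $\Lambda=hh'N^{-2}\sum_j\pi_j\Omega_j$. The first line is at most $-c(\lambda-\frac34)\Lambda$ by (5). The second is at most $C\beta\Lambda$ by (4) and (12). In the third, the bracket lies in $[-C\beta hh'N^{-2}\pi_j,\,0]$, so (11) bounds that line by $C\beta\Lambda$. For small $c_0$ the total is nonpositive. Hence $G$ is submodular.

**Weak submodularity in case (b).** Let $R\subseteq R'$ have parameters $N\le N'$. By definition, $\Omega_j(N'')\le\sqrt{N''/N}\,\Omega_j(N)$ for all $N''\ge N$. Adding the records of $R'\setminus R$ one at a time and using (4) gives

$$0\le G_j(R')-G_j(R)\le C\sqrt{N'/N}\;\Omega_j(N).$$

Also $\pi_j(N')\le(N'/N)^\beta\pi_j(N)$ by (12). Therefore $Q(R')\le C(N'/N)^{3/4}Q(R)$. Now (13) gives $\Delta_iG(R)\ge c\beta\,\Delta_iG(R')$ for $i\notin R'$. As before, all these inequalities pass from records to sources by telescoping.

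**Consistency.** By martingale convergence, $\sum_{B\in\Pi_j}|q_B|$ increases to the Bayes score $\int|\eta|\,d\mu$. By (6), $G_j$ is within $C2^j/\sqrt N$ of this sum. As $N\to\infty$, the depth $J$ tends to infinity in probability, while $\Pr(2^J>N^{1/3})\le N^{\beta-1/3}\to0$. So $G$ tends to the Bayes score. These bounds depend on the federation only through $N$. ∎

### 3.3 Greedy Selection

Start from $F_0=\emptyset$ and, for $\kappa$ rounds, add the source with the largest marginal value.

**Approximation Ratio and Time Complexity.** We use the standard argument of [10], in the form for weakly submodular functions [5]. Let $F^*$ be optimal. If $g$ is monotone and $\gamma$-submodular, then

$$g(F^*)-g(F_t)\le\frac1\gamma\sum_{P_i\in F^*\setminus F_t}\Delta_ig(F_t)\le\frac\kappa\gamma\big(g(F_{t+1})-g(F_t)\big).$$

Hence $g(F_\kappa)\ge(1-e^{-\gamma})g(F^*)$. For the learners of Theorem 2, the ratio is $1-1/e$ when $\lambda>3/4$, and at least $c(\lambda-\frac12)$ when $\lambda>1/2$. The comparison is with the best selection for the same learner.

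Greedy selection uses $O(\kappa K)$ evaluations of $g$. If each evaluation has additive error at most $\delta$, the same recursion loses at most $2\kappa\delta$. With exact evaluations and $\gamma=1$, the lazy evaluation [9] used in [14] also applies.

## 4 Covariate Shift

Sources may also differ in their feature distributions. Say that a federation has *shift at most $\delta$* if every source has regression function $\eta$ and a marginal whose density with respect to $\mu$ lies in $[1-\delta,1+\delta]$. We also require the marginals to average to $\mu$. The learner is not told the densities, and all declared qualities are 1.

On a countable domain, the proof of Theorem 2(c) conditions on the features. Its monotonicity and submodularity therefore hold under any shift. Atomless marginals behave differently.

**Theorem 3.** *Fix an atomless $\mu$, a source size $s$ and $\delta\in(0,1)$. Suppose a learner, pooling or not, satisfies $g(F)\ge0$ for every $\eta$, every federation of size-$s$ sources with shift at most $\delta$, and every $F$. Then $g\equiv0$ on all unshifted federations of size-$s$ sources with marginal $\mu$.*

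*Proof.* Let $m_n[u](x)$ be the mean prediction at $x$ after training on $n$ sources with marginal $\mu$ and regression function $u$. Let $m_0$ be the mean prediction without data.

Since $\mu$ is atomless, there are functions $r_1,r_2,\ldots$ that are independent fair signs under $\mu$. They converge to zero weak-* in $L^\infty(\mu)$. Fix measurable $f,u:\mathcal X\to[-1,1]$ and $|t|\le\delta/2$, and put

$$\eta_k=\frac{f+r_k}2,\qquad \zeta_k^\pm=1\pm t\Big(r_ku-\int r_ku\,d\mu\Big).$$

Take regression function $\eta_k$, with $n$ sources of density $\zeta_k^+$ and $n$ of density $\zeta_k^-$. This federation has shift at most $\delta$. Let $F$ consist of the first $n$ sources.

In the weak-* sense, $\zeta_k^+\to1$, $\zeta_k^+\eta_k\to(f+tu)/2$ and $\eta_k\to f/2$. Products of uniformly bounded weak-* convergent functions of separate variables converge weak-*, because finite sums of product functions are dense in $L^1$. Passing to the limit in $g(F)\ge0$ therefore gives

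$$\int f\,\big(m_n[(f+tu)/2]-m_0\big)\,d\mu\ge0.$$

Replace $f$ by $\varepsilon f$, divide by $\varepsilon$, and let $\varepsilon\to0$ from both sides. We obtain $\int f(m_n[tu/2]-m_0)\,d\mu=0$ for all $|t|\le\delta/2$. The left side is a polynomial in $t$, so it also vanishes at $t=2$. Taking $f=u=\eta$ proves the claim. ∎

## 5 Conclusion

For binary classification with source-dependent label noise, distribution-free guarantees for pooling learners depend on how precisely source qualities are known. Universal consistency is compatible with submodular accuracy below a factor 4/3, and with monotone accuracy below a factor 2. Above these factors, the respective property rules out learning. The impossibility results concern exact inequalities under all distributions and use weak signals, so the violations they force may be small. We have not optimized the constants in the constructions.

Two questions remain open. One is whether universal consistency is possible at the exact thresholds on uncountable domains. The other is how much can be learned beyond the thresholds by learners that use the grouping of records into sources. For submodularity, Theorem 1(c) shows that they must give up the $n^{-1/2}$ rate.
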